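# REVO: The Price of Periodic Refreshes for Memoryless Voting in Offline Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline Federated Reinforcement Learning (FRL), the server's policy can earn less than the clients' own policies. We determine the order of this gap when $K$ clients share the dynamics, may have different initial distributions, and upload their policies with uniformly $\varepsilon$-accurate critics. The server deploys a memoryless actor, which it may replace during an episode. Let $H=1/(1-\gamma)$ be sufficiently large. If replacements are allowed only at multiples of $n$ steps, the minimax expected gap is $\Theta(\varepsilon\min\{H,\sqrt{n^3H\log K}\})$. If they may occur at random times, once per $n$ steps on average, it is $\Theta(\varepsilon\min\{H,\sqrt{nH\log K}\})$. Thus a periodic schedule can cost a factor of order $n$, and no period $n\ge H^{1/3}$ improves the order $\varepsilon H$ of the plain vote. A perturbed vote, named REVO, attains both rates. The lower bounds use large finite state spaces and rewards of magnitude up to $\varepsilon H$.

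## I. Introduction

Fleets of devices record experience under controllers of very different quality. Offline FRL aims to turn these records into one policy that every device can run. The FOVA framework [1] uses a *vote*, in which a conservative critic scores several policies and the highest score wins. Its authors also observe that an aggregated policy often earns less than the average client, and they design their training objective to close this gap.

This raises the question of how small a gap can be guaranteed. With critic error $\varepsilon$, a vote may lose $\varepsilon$ whenever its winner changes. Accordingly, the guarantees for generalized policy improvement [2] and max-following [3] have error of order $\varepsilon H$.

A server can try to prevent repeated losses by occasionally shifting the scores and replacing the actor. We call a replacement a *refresh*. We find that its value depends on whether its time is predictable.

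Our contributions, for memoryless actors and client-specific initial distributions, are as follows:

- We prove that refreshes with period $n$ leave a worst-case gap of order $\varepsilon\min\{H,\sqrt{n^3H\log K}\}$. In particular, every method that outputs one stationary actor has worst-case gap $\Omega(\varepsilon H)$.
- We prove the lower bound $\Omega(\varepsilon\min\{H,\sqrt{nH\log K}\})$ for arbitrary schedules with the same average rate.
- We introduce the *REfreshed VOte* (REVO), which matches both bounds up to absolute constants.

Section II reviews related work, and Section III gives the model. Section IV describes REVO, and Section V states the results. Sections VI and VII discuss limitations and conclude. All proofs are in the Appendix.

## II. Related Work

**Offline FRL.** FOVA [1], FEDORA [4] and FORLER [5] address data of uneven quality. Woo et al. [6] bound the tabular sample complexity under collective coverage. Lan et al. [7] prove lower bounds for sharing aggregation weights between actor and critic, in terms of one-round update error. Our bounds concern the return and allow any aggregation rule.

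**Combining policies.** Following the policy of highest value is known as policy switching [8]. The closest guarantees are [2, Theorem 1], with error $2\varepsilon/(1-\gamma)$, and [3, Lemma 4.1], which is also linear in the horizon. Scherrer and Lesner [9] use non-stationary policies to reduce the error of approximate dynamic programming from order $\varepsilon H^2$ to $\varepsilon H$. We know of no earlier bound relating the error of policy switching to the rate or timing of refreshes.

**Techniques.** Exponential and random-walk perturbations come from online learning [10], [11]. Limited switching has been studied there for a learner that knows its previous choice [12]. The weakness of periodic moves against an adaptive opponent appears in the game FlipIt [13]. Our lower bounds borrow three devices: mixtures of Doob's upcrossing strategies over several scales [14], splitting the horizon to gain a factor $\sqrt{\log K}$ [15], and hiding latent states behind a random decoder [16].

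## III. Preliminaries

### A. Clients and Critics

There are $K\ge2$ clients in a finite Markov decision process (MDP) with discount $\gamma=1-1/H$. Client $k$ has an initial distribution $\mu_k$ and a stationary policy $\pi_k$. We write $J_k(\pi)=\mathbb E_{s\sim\mu_k}V^\pi(s)$.

**Assumption 1.** Client $k$ has a critic satisfying $Q^{\pi_k}-\varepsilon\le\hat Q_k\le Q^{\pi_k}$ at all state-action pairs.

This idealizes the conservatism of [1, Lemma 1] and adds uniform accuracy. A two-sided error reduces to it by a shift, with $\varepsilon$ doubled. Put $\hat V_k(s)=\sum_a\pi_k(a|s)\hat Q_k(s,a)$.

### B. System Model

The server knows $\gamma$ and $\varepsilon$ and receives $(\mu_k,\pi_k,\hat Q_k)_{k\le K}$. Before deployment it outputs a possibly random sequence $\bar\pi=(\bar\pi_0,\bar\pi_1,\dots)$ of stochastic actors. At step $t$ of an episode, the action is drawn from $\bar\pi_t(\cdot|s_t)$. The *server-client gap* is

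$$\Delta(\bar\pi)=\frac1K\sum_{k=1}^K\big[J_k(\pi_k)-J_k(\bar\pi)\big].$$

A refresh occurs at step $t$ if $\bar\pi_t\ne\bar\pi_{t-1}$. For an integer $n\ge1$, we consider two classes of servers.

- A *periodic* server refreshes only at multiples of $n$.
- A *budgeted* server makes at most $t/n$ refreshes in expectation during steps $1,\dots,t$, for every $t$ and every instance.

Every periodic server is budgeted. Let $G_{\rm per}(n)$ and $G_{\rm bud}(n)$ be the infimum, over the respective class, of the supremum of $\mathbb E\Delta$ over instances satisfying Assumption 1.

## IV. Proposed Method

REVO adds a random offset to each client's score and holds the offsets fixed between refreshes.

**Algorithm 1: REVO**

1. Choose a schedule. *Periodic:* mark the positive multiples of $n$ and set $\sigma=2n^2\varepsilon$. *Budgeted:* mark each step $t\ge1$ independently with probability $1/n$ and set $\sigma=2n\varepsilon$.
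2. Set $Z_0=0\in\mathbb R^K$. At a marked step, set $Z_t(k)=Z_{t-1}(k)+\sigma(\xi_{t,k}-1)$, with independent exponential variables $\xi_{t,k}$ of mean one. At other steps, set $Z_t=Z_{t-1}$.
3. Output $\bar\pi_t(\cdot|s)=\pi_k(\cdot|s)$, where $k$ is the smallest maximizer of $\hat V_k(s)+Z_t(k)$.

With no marked steps, this is the *plain vote*.

The two noise scales have an informal explanation. If the next $n$ steps are known to be free of refreshes, an adverse environment can scan a score range $\sigma$ in increments of $\sigma/n$. It finds a tie while conceding only about $\sigma/n$, and then extracts about $n\varepsilon$. Hence $\sigma$ must be of order $n^2\varepsilon$. A randomly timed refresh can arrive while the scores are tied and recover about $\sigma$, so order $n\varepsilon$ suffices. In both cases the offsets accumulate to about $\sigma\sqrt{H/n}$.

## V. Main Results

There are absolute constants $c>0$ and $H_0$ such that the following hold under Assumption 1, for all $H\ge H_0$, $K\ge2$, $n\ge1$ and $\varepsilon>0$.

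**Theorem 1 (Periodic schedules).**

$$c\,\varepsilon\min\{H,\sqrt{n^3H\log K}\}\le G_{\rm per}(n)\le\varepsilon\min\{H,10\sqrt{n^3H\log K}\}.$$

**Theorem 2 (Arbitrary schedules).**

$$c\,\varepsilon\min\{H,\sqrt{nH\log K}\}\le G_{\rm bud}(n)\le\varepsilon\min\{H,10\sqrt{nH\log K}\}.$$

The upper bounds are attained by REVO or the plain vote. They also bound $\max_kV^{\pi_k}(s)-\mathbb EV^{\bar\pi}(s)$ at every state $s$.

The lower bounds use rewards in $[-\varepsilon H,\varepsilon H]$. They persist if the server also receives any prescribed finite number of transitions logged by the client policies. The state space then grows with that number.

**Table I.** Order of the optimal gap for fixed $K$, in units of $\varepsilon$.

| Schedule | $n=1$ | $n=H^{1/6}$ | $n=H^{1/3}$ | $n\ge H$ |
|---|---|---|---|---|
| Periodic | $H^{1/2}$ | $H^{3/4}$ | $H$ | $H$ |
| Budgeted | $H^{1/2}$ | $H^{7/12}$ | $H^{2/3}$ | $H$ |

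**Remark 1.** A stationary output belongs to both classes for every $n$. Moreover, a server holding all the data can simulate any number of training rounds. In this model, therefore, no change to FOVA's local objective or aggregation rule can guarantee a gap $o(\varepsilon H)$ while the output remains one stationary actor. The bounds in [1] rely on state-action coverage, which our large instances do not provide.

## VI. Limitations and Future Work

Two restrictions are essential to the lower bounds. A policy with memory can choose the best client at the first state and follow it, losing at most $\varepsilon$. A server can do the same if all clients share one initial distribution. We do not determine the optimal gap with limited memory, on small state spaces, or with rewards much smaller than $\varepsilon H$. Our lower-bound constants are far from optimized, and we report no experiments.

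## VII. Conclusion

We determined the minimax server-client gap for memoryless actors built from uniformly accurate critics. Until it saturates at order $\varepsilon H$, the gap grows as $n^{3/2}$ under periodic refreshes and as $n^{1/2}$ under optimally timed ones.

## Appendix: Theoretical Analysis

Part A proves the upper bounds. Parts B–E prove lower bounds for a two-client game, and Part F turns that game into FRL instances.

### A. Guarantees for REVO

**Lemma 1.** Fix $y\in\mathbb R^K$ and $j$, and let $\xi_1,\dots,\xi_K$ be independent exponentials of mean one. Put $G=\max_{k\ne j}(y_k+\sigma\xi_k)-(y_j+\sigma\xi_j)$. Given $G>0$, the variable $G$ stochastically dominates an exponential of mean $\sigma$.

*Proof.* Fix $k\ne j$ and condition on all variables except $\xi_k$. Index $k$ wins when $\xi_k$ exceeds a fixed threshold. By memorylessness, its excess over that threshold then dominates an exponential of mean one. Moreover, $G$ is at least $\sigma$ times this excess. Average over the conditioning and over $k$. ∎

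*Proof of the upper bounds.* Rescale so that $\varepsilon=1$. Let $k_t$ be the client followed at step $t$, and write $V_k=V^{\pi_k}$. Telescoping the Bellman equations gives

$$\mathbb EV^{\bar\pi}(s_0)=V_{k_0}(s_0)-\sum_{t\ge1}\gamma^t\,\mathbb E\big[V_{k_{t-1}}(s_t)-V_{k_t}(s_t)\big].\tag{1}$$

Here $V_{k_0}(s_0)\ge\max_kV_k(s_0)-1$. For the plain vote each bracket is at most 1, which gives the bound $H$.

For REVO, let $g_t\ge0$ be the perturbed score of $k_t$ minus that of $k_{t-1}$, both at step $t$. By Assumption 1, the sum of the first $T$ brackets is at most

$$Z_T(k_T)-\sum_{t=1}^T(Z_t-Z_{t-1})(k_{t-1})+\sum_{t=1}^T\big(\mathbf 1[k_t\ne k_{t-1}]-g_t\big).\tag{2}$$

The first sum has mean zero. We show that the second has mean at most $n-1$.

*Budgeted schedule.* Condition on the past and on $s_t$, and let $j=k_{t-1}$. By Lemma 1, a change of client at a marked step has expected margin at least $\sigma=2n$. If the old offsets select $j$, the summand therefore has nonpositive mean. Otherwise some $k\ne j$ scores at least as high as $j$ under the old offsets. A marked step then changes the client with probability at least $\Pr(\xi_{t,k}>\xi_{t,j})=1/2$. So the mean is at most $1-\sigma/(2n)=0$.

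*Periodic schedule.* Steps $1,\dots,n-1$ contribute at most $n-1$. Consider a later window of at most $n$ steps that begins at a marked step. Condition on the past, and let $j$ be the client followed just before the window. Condition also on the trajectory obtained by following $\pi_j$ throughout the window. This trajectory is independent of the fresh noise and agrees with the real one until the first change of client.

Let $G_t$ be the quantity of Lemma 1 along this trajectory. Let $p$ be the probability of a change in the window, and let $g$ be the margin at the first change. For $\eta>0$,

$$\Pr(\text{change},\ g\le\eta)\le\sum_t\Pr(0<G_t\le\eta)\le\frac{n\eta}{\sigma}\,p.$$

Integrating over $\eta\in[0,\sigma/n]$ gives $\mathbb E[g;\text{change}]\ge p\sigma/(2n)=np$. The expected number of changes is at most $np$, so the window contributes at most zero.

It remains to bound $Z_T$. We have $\mathbb Ee^{u(\xi-1)}\le e^{u^2}$ for $0<u\le1/2$. Given $\nu$ marked steps, it follows that

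$$\mathbb E\max_kZ_T(k)\le\sigma\min_{0<u\le1/2}\Big(\frac{\log K}u+u\nu\Big)\le2\sigma\big(\sqrt{\nu\log K}+\log K\big).$$

The sum in (1) is the expected undiscounted sum up to an independent time $T$ with $\Pr(T\ge t)=\gamma^t$. Then $\mathbb E\nu\le H/n$, so the total loss is at most

$$n+2\sigma\big(\sqrt{H\log K/n}+\log K\big).$$

If $\log K\le H/n$, this is at most $5\sigma\sqrt{H\log K/n}$, as claimed. Otherwise both stated minima equal $H$. ∎

### B. A Quote Game

The game has $m$ rounds. A player has a *holding* $b\in\{+1,-1\}$ and is described by functions $p_1,\dots,p_m:\mathbb Z\to[0,1]$. In round $r$, an environment that sees the past either passes or quotes an integer $x$. Using fresh randomness, the player answers $a=+1$ with probability $p_r(x)$ and $a=-1$ otherwise. If $a\ne b$, a *switch* occurs: the player loses $15-ax$ and the holding becomes $a$.

The quote represents the estimated advantage of client $+$ over client $-$, and the fee 15 represents the critic error. A switch to $-$ is an *exit*, and a switch to $+$ is an *entry*. An exit at $x$ followed by an entry at $x'$ loses $30+x-x'$.

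The *walk* is the environment that follows a quote $x$ by $x-1$ if the answer was $+$, and by $x+1$ otherwise.

**Lemma 2.** Run the walk for a fixed number of rounds with $p_r=p$ constant, and let $S$ count the switches. The expected number of rounds spent in a set of sites is at most the expected number of its visited sites plus $3\mathbb ES$. This also holds for the interior sites when the walk is confined to an interval by cancelling steps that would leave it.

*Proof.* Fix a site $x$, and call its less likely answer the minority answer, breaking ties arbitrarily. A switch at $x$ sends the walk back to the side it came from. Any other round takes it across $x$. Hence the non-switch rounds at $x$ have alternating answers, and their number is at most one plus twice the number of minority answers at $x$.

In each round, the conditional probability of a minority answer is $\min\{p(x),1-p(x)\}$. This is at most the conditional probability of a switch. Sum over the visited sites. ∎

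### C. From Tracking to Loss

A tracker is an environment that either makes the player lose or certifies that the player's decision boundary is moving.

Its parameters are positive integers $d,R,M$, a nonempty set $\mathcal D$ of positive multiples of $d$ dividing $R$, charges $c_D\ge0$, and reals $h,\rho>0$ satisfying

$$\rho\le R,\qquad\sum_{D\in\mathcal D}c_D/D^2\le1/\rho.$$

It starts with holding $+$, plays $M$ *phases* in prescribed disjoint blocks of rounds, and passes elsewhere. It maintains a position $z$, initially 0, with four properties.

- **(T1) Evidence.** Position updates are indexed by prescribed *dates*, which are distinct rounds of the corresponding phases. A date $r$ carries random answers $f(y),g(y)$ for $y\in\mathbb Z$. Each has the law of an answer to $y$ in round $r$, and different dates are independent. A move from $z$ to $z'<z$ implies $f=+$ on $d\mathbb Z\cap(z',z]$. A move to $z'>z$ implies $g=-$ on $d\mathbb Z\cap[z,z')$.
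- **(T2) Locality.** All quotes and positions in a phase lie within $R$ of its starting position.
- **(T3) Accounting.** Phase $j$ has a *booked loss* $X_j$. At every moment, the true loss is at least $\sum X_j-|z|-4R$. The sum is over completed phases, and $z$ is the position after the last of them.
- **(T4) Income.** Let $I_{j,D}$ indicate that two positions in phase $j$, including its starting position, are more than $2D$ apart. Then $\mathbb E[X_j+\sum_Dc_DI_{j,D}\mid\text{past}]\ge h$. In $\chi$ exceptional phases, determined by the player, the bound may be $-4h$ instead.

**Lemma 3.** Suppose $\rho hM\ge384R^2$. There are two environments, with initial holdings $+$ and $-$ and quotes bounded in magnitude by $\sqrt{\rho hM}$, and a number $\Gamma\ge\sqrt{\rho hM}$, with the following property. For every player satisfying (T1)–(T4), the expected losses through round $r\le m$ obey

$$\mathcal L_+(r)+\mathcal L_-(r)\ge\frac\Gamma{200}\Big(\mathbf 1[r=m]-\frac1{16}-\frac{5\chi}M\Big).\tag{3}$$

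*Proof.* Let $W$ be the largest multiple of $R$ with $384W^2\le\rho hM$, and put $\Gamma=\rho hM/(8W)$. Then $48\le\Gamma/W\le192$ and $\Gamma\ge\sqrt{\rho hM}$. We mix three kinds of environments, all with quotes in $[-2W,2W]$.

*The stopped tracker.* Stop after the first phase in which the position leaves $[-W,W]$. Let $M_r$ count the phases completed by round $r$, and let $\nu_D=\sum_{j\le M_r}I_{j,D}$. By (T2)–(T4), the expected loss is at least

$$h(\mathbb EM_r-5\chi)-\sum_Dc_D\,\mathbb E\nu_D-6W.\tag{4}$$

*Pairs at scale $D$.* Choose uniformly one of the $2W/D$ intervals $[u,v]=[iD,(i+1)D]$ in $[-W,W]$. Start with holding $+$. At each date, quote $v$ if the holding is $+$ and $u$ otherwise. After $S$ switches, the loss is at least $D\lfloor S/2\rfloor-W$.

Couple this environment to the tracker by using $g(v)$ and $f(u)$ as its answers. Suppose the tracker's position passes $\nu$ times from strictly one side of $[u,v]$ to strictly the other. By (T1), these passages end at dates where, alternately, $g(v)=-$ and $f(u)=+$. The holding cannot stay constant through two consecutive such dates. Thus $S\ge\lfloor\nu/2\rfloor$, and the loss is at least $D(\nu-3)/4-W$.

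Every completed phase with $I_{j,D}=1$, except possibly the last, contains a passage across one of the intervals. Since $D\le W$, the expected loss is at least

$$\frac{D^2}{8W}\,\mathbb E\nu_D-2W.\tag{5}$$

*The two edges.* With initial holding $b$, quote $bW$ at each date until a switch occurs, and then pass. These losses are nonnegative. Use $g(W)$ and $f(-W)$ as the answers. If the tracker leaves $[-W,W]$, then by (T1) one edge causes a loss of at least $W$.

Give the tracker weight $\rho/(8W)\le1/8$, and give the pairs at scale $D$ weight $\rho c_D/D^2$. The terms in $\nu_D$ cancel between (4) and (5), leaving at least

$$\Gamma(\mathbb EM_r-5\chi)/M-3W.$$

Give each edge weight $\Gamma/W$. At $r=m$, either $M_r=M$ or the tracker has left $[-W,W]$. The weighted total is therefore at least $\Gamma(\mathbf 1[r=m]-5\chi/M)-3W$, and $3W\le\Gamma/16$. For each initial holding, the weights sum to less than 200. Divide them by 200, and always pass with the remaining probability. ∎

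### D. A Tracker for Arbitrary Schedules

**Lemma 4.** For every integer $D\ge1$, the walk with phases of $4D$ rounds is a tracker with

$$d=1,\quad R=4D,\quad\mathcal D=\{D\},\quad c_D=5D,\quad h=D,\quad\rho=D/5.$$

Only phases on which $p_r$ is not constant are exceptional. If $D=1$, none are.

*Proof.* Let $z$ be the next quote. Let every round be a date, with $f=g$ giving its answers. Then (T1) and (T2) hold.

Book the true loss minus $z\,\mathbf 1[b=-]$. In each round this quantity changes by at least $15\cdot\mathbf 1[\text{switch}]-1$. This gives (T3), and $X_j\ge15S-4D$ for a phase with $S$ switches.

A phase visits at most $4D$ sites, and at most $2D+1\le3D$ sites if $I_{j,D}=0$. When $p_r$ is constant, Lemma 2 therefore gives, conditionally on the past,

$$3\mathbb ES\ge D(1-\mathbb EI_{j,D}).$$

For $D=1$ this holds for every player, because a phase without switches moves the position by 4. Hence $\mathbb E[X_j+5DI_{j,D}]\ge D$. In all cases $X_j\ge-4D$. ∎

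### E. A Tracker for Periodic Schedules

The next tracker uses phases of length $O(q)$, but is charged only for moves of order $q^2$ or more. This is the source of the cubic rate.

**Lemma 5.** Let $q=4^L\ge16$. Suppose $p_r$ is constant on each of $M$ prescribed disjoint blocks of $3200q$ rounds. Then there is a tracker with no exceptional phases and

$$d=q^2,\quad R=16q^3,\quad h=q/2,\quad\rho=q^3/232.$$

*Proof.* **Step 1: The grid.** Put $D_k=4^kd$ and $e_k=\min\{8^kq,d\}$. The position $z$ always lies in $d\mathbb Z$. Ring 0 consists of the points within $16d$ of $z$. For $1\le k\le L$, ring $k$ consists of the points at distance between $4D_k$ and $16D_k$.

Divide ring $k$ into cells of length $e_k$. Their endpoints form a grid that contains $d\mathbb Z\cap[z-R,z+R]$. The number of cells is at most

$$32q+24\sum_{k=1}^L(2^{-k}q+4^k)\le88q.$$

Adjacent cells differ in length by a factor of at most 8.

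Take $\mathcal D=\{D_1,\dots,D_L\}$ and $c_{D_k}=200e_k+2R\,\mathbf 1[k=L]$. Then

$$\sum_Dc_D/D^2\le200q^{-3}\sum_{k\ge1}2^{-k}+32q^{-3}=1/\rho.$$

**Step 2: A phase.** A phase that starts with holding $+$ proceeds as follows.

1. Quote the grid from the top down until an exit occurs, at $B$. If none occurs, decrease $z$ by $R$ and end the phase.
2. Toss a coin with heads probability $1/4$. On heads, if the cell just above $B$ lies in ring 0, run the walk confined to that cell for $3000q$ rounds, starting at $B+1$.
3. If the holding is now $-$, quote the grid from the bottom up until an entry occurs, at $A$. If none occurs, call this a *failure* and increase $z$ by $R$. If one occurs and $A>B$, move $z$ to $B$, rounded toward $z$ to a multiple of $d$.

A phase that starts with holding $-$ performs only the upward sweep. It increases $z$ by $R$ on failure and otherwise keeps $z$.

Each phase fits in its block and satisfies (T2). Its date is its first round. Let independent families $f$ and $g$, each independent across quotes, supply the answers of the downward and upward sweeps. The walk uses fresh randomness. A downward move passes only lattice points where $f=+$, and an upward move passes only points where $g=-$. So (T1) holds.

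**Step 3: Accounting.** At phase ends, book the true loss minus $(z+R+q)\mathbf 1[b=-]$.

Within a phase, completed exit-entry pairs of the walk reduce the loss by at most its number of upward steps, which is at most $3000q+1\le R$. A final pair reduces it by at most $2R$, and an unmatched exit by at most $|z|+R$. If the phase starts with holding $-$, the true loss is at least the booked total minus $|z|$ until the entry, and at least the booked total afterwards. This proves (T3).

Suppose a phase starts with holding $-$. An entry gives $X_j\ge q$. A failure gives $X_j=-R$ and triggers a charge of at least $2R$. Thus (T4) holds for these phases.

**Step 4: The two sweeps.** Now condition on the past of a phase that starts with holding $+$. Add one artificial cell of length $e_L$ at each end of the grid, and count both in ring $L$. Call the points $y_0<\dots<y_I$. Let $u_i$ be the probability of the answer $+$ at $y_i$, with $u_0=0$ and $u_I=1$. Define

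$$B=\max\{y_i:f(y_i)=-\},\qquad A=\min\{y_i:g(y_i)=+\}.$$

These variables are independent, and they agree with Step 2 whenever the corresponding switch occurs. For $0\le i<I$, put

$$l_i=y_{i+1}-y_i,\qquad\theta_i=\Pr(B\le y_i<A)=\prod_{k\le i}(1-u_k)\prod_{k>i}u_k.$$

Then $\Psi:=\mathbb E(A-B)_+=\sum_il_i\theta_i$. Both $\Pr(A>B)$ and $\Pr(A=B)=\sum_i\theta_iu_i$ are at most $\sum_i\theta_i\le\Psi/q$. Hence

$$\mathbb E(B-A)_+\ge q-2\Psi.\tag{6}$$

Call cell $i$ *sharp* if $u_i\le32/33$ and $u_{i+1}\ge1/33$. If the first condition fails, then $\theta_i\le\theta_{i-1}/32$. If the second fails, then $\theta_i\le\theta_{i+1}/32$. So for a cell that is not sharp, $l_i\theta_i$ is at most a quarter of the same quantity for one of its neighbors. Each cell has at most two neighbors, so

$$\sum_{i\ \rm sharp}l_i\theta_i\ge\Psi/2.\tag{7}$$

For a sharp cell, we also have $\Pr(B=y_i<A)=\theta_i(1-u_i)\ge\theta_i/33$.

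**Step 5: The confined walk.** Condition on $B$ and on the walk being run. Let $S$ count its switches. Let $U$ count its upward steps, including the step from $B$ to $B+1$.

The holding is always $+$ at the bottom endpoint and $-$ at the top endpoint. In particular, every later upward step from the bottom is a switch. By Lemma 2, the expected number of interior rounds is at most $q-1+3\mathbb ES$. Thus $\mathbb EU\le q+4\mathbb ES$, and

$$\mathbb E[15S-U]\ge11\,\mathbb ES-q.$$

In a sharp cell, each round at an endpoint is a switch with probability at least $1/33$. Then $3000q\le q+36\,\mathbb ES$, so $11\,\mathbb ES\ge800q$.

**Step 6: Income.** Without a walk, $X_j\ge B-A$. With a walk, $X_j\ge15S-U-(A-B)_+$, since every exit occurs at or above $B$. On failure, these bounds must be lowered by at most $R$, which is covered by the part $2R$ of $c_{D_L}$.

Each sharp cell $i$ supplies an additional $200\,l_i\theta_i/33$ in expectation. In ring 0, this comes from Step 5 and the coin. In ring $k\ge1$, the event $B=y_i<A$ causes a move of at least $4D_k$, which triggers the charge $200e_k=200l_i$. With (6) and (7), we obtain

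$$\mathbb E\Big[X_j+\sum_Dc_DI_{j,D}\Big]\ge\frac34(q-2\Psi)-\Psi-\frac q4+\frac{100}{33}\Psi\ge\frac q2.\qquad∎$$

**Remark 2.** The proof does not assume that $p_r$ is monotone or deterministic. Irregular answers are exploited through (6), and a clean decision boundary is exploited through (7).

### F. Proof of the Lower Bounds

**Step 1: Parameters.** Put $m_0=16^3\cdot10^{12}$, $H_0=4m_0$, and

$$\ell=\min\{\lfloor\log_2K\rfloor,\lfloor H/H_0\rfloor\},\qquad m=\lfloor H/(3\ell)\rfloor\ge H/(4\ell)\ge m_0.$$

We play $\ell$ games in consecutive slots of $2m+1$ steps, with two steps per round. All slots end by step $H$.

For Theorem 2, use Lemma 4 with

$$D=\max\{1,\lfloor\min(n/3000,\,m/10^6)\rfloor\},\qquad M=\lfloor m/(4D)\rfloor.$$

Then $\rho hM=\Theta(m\min\{n,m\})$.

For Theorem 1 we may assume $n\ge204800$, since smaller $n$ are covered by Theorem 2. Let $q$ be the largest power of 4 with $12800q\le n$ and $10^{12}q^3\le m$, so that $q\ge16$. Of two consecutive blocks of $3200q$ rounds, at least one contains no step divisible by $n$. Lemma 5 therefore applies in each slot with $M=\lfloor m/(6400q)\rfloor$. Then $\rho hM=\Theta(m\min\{n^3,m\})$.

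In both cases $384R^2\le\rho hM\le m^2$. So Lemma 3 applies, with quotes in $[-m,m]$.

**Step 2: One game as an MDP.** A state records the time, the holding $b$ and the environment's history. The initial holding selects one of the two environments of Lemma 3.

The process waits in *idle* states until its slot begins. Each round consists of an idle state followed by a *quote* state, or by a second idle state if the environment passes. After one last idle state, the process enters an absorbing *done* state. The actions are $\pm1$. They affect transitions only at quote states, where the action is the player's answer.

With $P=m+15$, define

$$U_a(\omega)=\begin{cases}-P\,\mathbf 1[a\ne b]&\text{at an idle state},\\ ax/2-15\cdot\mathbf 1[a\ne b]&\text{at a state quoting }x,\\ 0&\text{at the done state}.\end{cases}$$

Set $r(\omega,a)=U_a(\omega)-\gamma\,\mathbb E[U_a(\omega')\mid\omega,a]$. The policy that always plays $a$ then has value $U_a$. We use three consequences.

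- At an idle state, playing $b$ earns at least as much as playing $-b$, because $|U_+-U_-|\le P$ everywhere.
- If a policy plays $b$ at all idle states, its rewards telescope. Its return is minus its expected discounted loss in the game.
- A quote state is followed by an idle state. So at a quote state, the constant policy $a'$ has
$$Q(\omega,a)=ax/2-15\cdot\mathbf 1[a\ne b]-\gamma P\,\mathbf 1[a'\ne a].\tag{8}$$

**Step 3: The clients.** Take the product of the $\ell$ MDPs. Actions lie in $\{\pm1\}^\ell$, and the reward is $\varepsilon/15$ times the sum of the coordinate rewards. The active coordinate contributes at most $2P$ in magnitude, and each waiting coordinate at most $P/H$. Hence rewards lie in $[-\varepsilon H,\varepsilon H]$.

Assign $\lfloor K/2^\ell\rfloor$ clients to each word $w\in\{\pm1\}^\ell$. Such a client starts with holdings $w$, always plays $w$, and has return 0. These clients make up at least half of all clients. The others start with every coordinate done and play any constant action.

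If coordinate $j$ is quoting $x$, give the state the *label* $(j,x,w_{j+1},\dots,w_\ell)$. Give every other state a label of its own. At a quote state, earlier coordinates are done, and the Q-values of later coordinates depend only on their holdings. By (8), each client's Q-values differ by at most $\varepsilon$ between states with the same label.

**Step 4: Policies that see only labels.** Consider a random policy that depends only on the time and the label, and that obeys the schedule constraint. Fix its realization, and let $w$ be uniform. Given $w_{j+1},\dots,w_\ell$, coordinate $j$ faces a fixed player, and its initial holding $w_j$ is uniform.

Discounting amounts to stopping at an independent geometric time. Each slot is completed with probability at least $\gamma^H\ge1/4$. Step 2 and (3) therefore give

$$\mathbb E\Delta\ge\frac12\cdot\frac\varepsilon{15}\cdot\frac\Gamma{400}\sum_{j=1}^\ell\Big(\frac14-\frac1{16}-\frac{5\,\mathbb E\chi_j}M\Big),$$

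where $\chi_j$ counts the exceptional phases in slot $j$.

Exceptional phases occur only in Theorem 2 with $D>1$. There $\sum_j\mathbb E\chi_j\le H/n$ and $M\ge H/(32\ell D)$, so

$$\frac5M\sum_j\mathbb E\chi_j\le\frac{160\,\ell D}n\le\frac\ell{16}.$$

Thus $\mathbb E\Delta=\Omega(\varepsilon\ell\Gamma)$. Recall that $\Gamma\ge\sqrt{\rho hM}$, $\ell m=\Theta(H)$ and $\ell=\Theta(\min\{\log K,H\})$. Step 1 now gives the claimed orders for these policies.

**Step 5: Hiding everything except labels.** For a label shared by $v$ states, create $vN$ observed states. Let $\phi$ be a uniformly random, label-preserving, $N$-to-one map from observed to original states. Rewards and transitions are determined through $\phi$, and each new observed state is uniform among the copies of the new original state.

Let $\mu_k$ be uniform on the copies of client $k$'s start state, whose label is unique. Let $\hat Q_k(s,a)$ be the minimum of $Q^{\pi_k}(\omega,a)$ over original states $\omega$ with the label of $s$. Assumption 1 holds, and the uploads do not depend on $\phi$.

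Give the server $n_0\ge0$ logged transitions, and reveal $\phi$ on the at most $2n_0$ states they contain. All consistent maps have equal likelihood. Given this information and the server's output $\bar\pi$, the map $\phi$ is therefore uniform among them.

Let $\pi^\phi_t(\cdot|\omega)$ be the average of $\bar\pi_t$ over the copies of $\omega$. The return of $\bar\pi$ equals that of $\pi^\phi$ in the original MDP. Let $\tilde\pi_t(\cdot|\omega)$ be the average of $\bar\pi_t$ over all observed states with the label of $\omega$. Apart from the revealed states, the first average is a sample mean, without replacement, from the population defining the second. Hence, uniformly over servers,

$$\mathbb E\big|\pi_t^\phi(a|\omega)-\tilde\pi_t(a|\omega)\big|=O\big(N^{-1/2}+n_0/N\big).$$

Only finitely many triples $(t,\omega,a)$ affect the returns, and the returns are Lipschitz in these probabilities. So $\mathbb E|\Delta(\bar\pi)-\Delta(\tilde\pi)|\to0$ as $N\to\infty$.

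The policy $\tilde\pi$ sees only labels and refreshes only when $\bar\pi$ does, so Step 4 applies to it. For large $N$, at least half of that bound holds for $\bar\pi$ on average over $\phi$, and hence for some fixed $\phi$. This completes the proofs of Theorems 1 and 2. ∎
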